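# Gaussian risk bounds: a characterization up to a constant factor in the noise level

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a universal factor in the noise level, which functions bound the quadratic risk of some estimator of a Gaussian mean. Let $T$ be any subset of a separable Hilbert space, let $r$ be any nonnegative function on $T$, and set
$$K(s,t)=\left[r(s)+r(t)-\|s-t\|^2\right]\exp\left(-\frac{\|s-t\|^2}{2\varepsilon^2}\right).$$
If some estimator has risk at most $r$ on $T$ under white noise of known level $\varepsilon$, then $K$ lies above a positive semidefinite kernel, and is therefore copositive. Conversely, if $K$ is copositive, then some estimator has risk at most $r$ at level $\varepsilon/8$. The bound $r$ is kept exactly, with no multiplicative constant and no remainder. If a constant factor in the risk is tolerated, every level below $\varepsilon/2$ will do, and this threshold is optimal. The condition on $K$ takes the place of the Kraft inequality of model selection. It also gives two-sided bounds, involving only distances, for the minimax risk over an arbitrary set and for the Bayes risk of any finitely supported prior.

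## 1. Introducing risk bounds from a converse point of view

A theorem on model selection or adaptation asserts that the risk of some estimator lies below a given function of the unknown parameter. A lower bound asserts that no estimator has this property. Both address the same question: given a function, is it a risk bound? This paper provides one criterion that answers in both directions, for Gaussian white noise and quadratic loss, at the cost of a constant factor in the noise level.

### 1.1. The Gaussian framework

Let $\mathbb H$ be a real separable Hilbert space with an orthonormal basis $(\varphi_j)$. We observe
$$Y=s+\varepsilon\xi ,$$
that is, the variables $Y_j=\langle s,\varphi_j\rangle+\varepsilon\xi_j$, where the $\xi_j$ are i.i.d. standard normal, $s\in\mathbb H$ is unknown and the *level* $\varepsilon>0$ is known. For $t\in\mathbb H$ the series $Y(t)=\sum_j\langle t,\varphi_j\rangle Y_j$ converges almost surely, and $\xi(t)$ is defined in the same way. We write $\mathbb P_{s,\varepsilon}$ and $\mathbb E_{s,\varepsilon}$ for the distribution of $Y$ and the corresponding expectation. An estimator is a measurable function of $Y$ with values in $\mathbb H$.

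**Definition 1.** *Let $T$ be a nonempty subset of $\mathbb H$. A function $r:T\to[0,+\infty)$ is* attainable at level $\varepsilon$ *if some estimator $\hat s$ satisfies $\mathbb E_{s,\varepsilon}\|\hat s-s\|^2\le r(s)$ for all $s\in T$.*

Constant functions $r$ correspond to the minimax risk
$$R_M(T,\varepsilon)=\inf_{\hat s}\sup_{s\in T}\mathbb E_{s,\varepsilon}\|\hat s-s\|^2 .$$
Oracle inequalities, adaptation and superefficiency correspond to nonconstant ones.

### 1.2. What Kraft's inequality leaves open

Consider linear models $S_m$ of dimensions $D_m$, and weights $x_m$ such that
$$\sum_m e^{-x_m}\le 1. \tag{1.1}$$
Birgé and Massart (2001, Theorem 2) proved that a penalized projection estimator attains
$$r(s)=C\inf_m\left\{d^2(s,S_m)+\varepsilon^2(D_m+x_m+1)\right\}. \tag{1.2}$$
They also pointed out two limits of this result. The choice of the weights has no optimal solution (their Sect. 3.3.2), and an oracle inequality does not compare the procedure with arbitrary estimators (their Sect. 4.2). Optimality therefore has to be checked one example at a time.

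Condition (1.1) cannot be necessary in general, since it ignores the relative positions of the models. Moreover, many risk bounds do not have the form (1.2). We look for a condition that applies to every function $r$ and that is necessary as well as sufficient.

### 1.3. A condition on pairs of parameters

Set $k_\varepsilon(s,t)=\exp[-\|s-t\|^2/(2\varepsilon^2)]$ and
$$K_{r,\varepsilon}(s,t)=\left[r(s)+r(t)-\|s-t\|^2\right]k_\varepsilon(s,t).$$
A negative value of this kernel signals two points which are too far apart to share an estimate, and $k_\varepsilon$ measures how easily they are confused. We consider two conditions on $r$.

- $(P_\varepsilon)$: there is a positive semidefinite kernel $P$ on $T$ such that $P(s,t)\le K_{r,\varepsilon}(s,t)$ for all $s,t\in T$.
- $(C_\varepsilon)$: the kernel $K_{r,\varepsilon}$ is *copositive*, that is, $\sum_{s,t}\mu(s)\mu(t)K_{r,\varepsilon}(s,t)\ge0$ for every finitely supported $\mu:T\to[0,+\infty)$.

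The following is a simplified version of Theorems 2 and 3 below.

**Theorem 1.** *For every nonempty $T\subset\mathbb H$, every $r:T\to[0,+\infty)$ and every $\varepsilon>0$,*
$$r\text{ is attainable at level }\varepsilon\ \Longrightarrow\ (P_\varepsilon)\ \Longrightarrow\ (C_\varepsilon)\ \Longrightarrow\ r\text{ is attainable at level }\varepsilon/8 .$$

Nothing is assumed about the dimension of $\mathbb H$, the shape of $T$ or the regularity of $r$. The same function $r$ appears at both ends. For a bound made of a bias term and a variance term proportional to $\varepsilon^2$, the bias term is therefore preserved exactly. The theorem also covers risks that are exponentially small compared with $\varepsilon^2$.

### 1.4. Some remarks on earlier work

Decision theory gives an exact description of risk bounds: $r$ is attainable if and only if its average under each prior is at least the Bayes risk. See Wald (1950), and Brown (1971) for the Gaussian case. This leaves the Bayes risks to be evaluated, and they are integrals of ratios of Gaussian mixtures.

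Geometric descriptions go back to Le Cam (1973) and Birgé (1983); see also Yang and Barron (1999). Birgé (2006) extended model selection to nonlinear models of bounded metric dimension. Neykov (2023) characterized the minimax risk over convex sets by local entropy, and Prasadan and Neykov (2024) treated star-shaped sets. These results lose a multiplicative constant in the risk. They do not identify the leading constant of an oracle inequality, and for general sets the entropy method does not resolve risks far below $\varepsilon^2$.

Two known lower bounds are close in spirit to $(C_\varepsilon)$. One is the two-point constrained risk inequality of Brown and Low (1996). The other is the second moment method for testing a simple hypothesis (Ingster and Suslina, 2003). For that testing problem, a comparison between the testing affinity and the smallest second moment appears in arXiv:2612.47594, Theorem 2.

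The pair distribution of Sect. 2 is the matrix scaling of Sinkhorn (1964), also known as the entropic optimal coupling of a measure with itself (Feydy et al., 2019). The conditional independence in Lemma 1 is the Markov property of the Schrödinger bridge (Léonard, 2014). Rigollet and Weed (2018) related entropic transport to Gaussian deconvolution. Our estimator is a regularization, in the sense of Moreau (1965), of the exponential weights of Leung and Barron (2006). To our knowledge, Theorem 1 and the comparison of Bayes risks behind it are new.

### 1.5. A brief overview

Section 2 introduces the pair distribution and the estimator built from it. Section 3 proves both directions of Theorem 1. Section 4 returns to model selection and Kraft's inequality, and Sect. 5 treats Bayes and minimax risks. Section 6 shows that some change of level is unavoidable for this criterion. Two standard facts from convex analysis are recalled in the Appendix.

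## 2. Pairs of parameters and a penalized estimator

### 2.1. The pair distribution of a prior

**Proposition 1.** *Let $\pi$ be a finitely supported probability on $\mathbb H$. There is a unique positive function $\mu$ on the support of $\pi$ such that*
$$\mu(s)\sum_t\mu(t)k_\varepsilon(s,t)=\pi(s)\quad\text{for all }s\text{ in this support}. \tag{2.1}$$

*Proof.* These are the equations for a critical point of
$$\mu\mapsto\frac12\sum_{s,t}\mu(s)\mu(t)k_\varepsilon(s,t)-\sum_s\pi(s)\log\mu(s)$$
on the open positive orthant. This function is strictly convex, since $k_\varepsilon$ is positive semidefinite. It is at least $\sum_s[\mu^2(s)/2-\pi(s)\log\mu(s)]$, so it tends to $+\infty$ at the boundary of the orthant and at infinity. ∎

**Definition 2.** *The* pair *associated with $\pi$ at level $\varepsilon$ is the random couple $(X,X')$ with*
$$\mathbb P[X=s,\,X'=t]=\mu(s)\mu(t)k_\varepsilon(s,t).$$
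*We set $q(\pi,\varepsilon)=\frac12\mathbb E\|X-X'\|^2$.*

Both $X$ and $X'$ have distribution $\pi$. Every nonzero, finitely supported $\mu\ge0$ satisfies (2.1) for some probability $\pi$ once it has been multiplied by a suitable constant. Hence
$$(C_\varepsilon)\iff q(\pi,\varepsilon)\le\sum_s\pi(s)r(s)\ \text{ for every finitely supported probability }\pi\text{ on }T. \tag{2.2}$$

### 2.2. An auxiliary observation

In the rest of this section $\mathbb H$ is finite-dimensional, $\varepsilon=1$, the prior $\pi$ is fixed and $q=q(\pi,1)$. Define
$$\Lambda(w)=\log\sum_s\mu(s)\exp\left(\langle w,s\rangle-\|s\|^2\right).$$
This function is smooth, convex and Lipschitz.

**Lemma 1.** *Let $\eta$ be a standard Gaussian vector independent of $(X,X')$. Set $W=X+X'+\eta$ and $M=\nabla\Lambda(W)$. Then*
$$\mathbb E\|M-X\|^2=\mathbb E\langle M,\eta\rangle=q,\qquad \mathbb E\langle M,X'-X\rangle=0,\qquad \mathbb E[M\mid X]=\mathbb E[X'\mid X]. \tag{2.3}$$

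*Proof.* By the parallelogram identity, the density of $(X,X',W)$ at $(s,t,w)$ is proportional to
$$e^{-\|w\|^2/2}\;\mu(s)e^{\langle w,s\rangle-\|s\|^2}\;\mu(t)e^{\langle w,t\rangle-\|t\|^2}.$$
Given $W$, the vectors $X$ and $X'$ are therefore independent and identically distributed, with mean $M$ and covariance $\nabla^2\Lambda(W)$. It follows that $\mathbb E\langle M,X'-X\rangle=0$ and that
$$q=\mathbb E\|M-X\|^2=\mathbb E\operatorname{tr}\nabla^2\Lambda(W).$$
The last quantity equals $\mathbb E\langle M,\eta\rangle$ by Gaussian integration by parts. Finally $M=\mathbb E[X'\mid W,X]$, which gives the third relation. ∎

### 2.3. Heuristics and definition of the estimator

By Lemma 1, $\nabla\Lambda(W)$ estimates $X$ with risk exactly $q$. However, $W$ involves $X'$, which is not available. If $Y$ is observed at level $1/2$, it is tempting to replace $W$ by $2Y=2X+\xi$. This gives an average with weights proportional to $\mu(s)\exp(-\|Y-s\|^2)$, which is exponential weighting at the temperature used by Leung and Barron (2006). To control the effect of the substitution, we smooth $\Lambda$ and feed the residual back into its argument.

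For $\lambda>0$ and $0<\rho\le1$, set
$$\Lambda_\rho(y)=\mathbb E\,\Lambda\left(y+\sqrt{1-\rho^2}\,\xi\right),\qquad \psi(t)=\frac{\Lambda_\rho^*(t)+\lambda\|t\|^2/2}{\lambda+2},$$
where $\Lambda_\rho^*$ is the convex conjugate of $\Lambda_\rho$. Let $\delta(z)$ be the maximizer of $t\mapsto\langle z,t\rangle-\psi(t)$. The first-order condition reads
$$\delta(z)=\nabla\Lambda_\rho\big((\lambda+2)z-\lambda\delta(z)\big). \tag{2.4}$$

Denote by $\mathcal G_L$ the set of $L$-Lipschitz maps from $\mathbb H$ to $\mathbb H$ which are gradients of convex functions. By Lemma 2 of the Appendix,
$$\delta\in\mathcal G_L\quad\text{with}\quad L=1+2/\lambda .$$

Part of our analysis does not need Gaussian errors.

**Definition 3.** *An integrable random vector $\zeta$ in a finite-dimensional space is* dominated *if $\mathbb Ef(\zeta)\le\mathbb Ef(\xi)$ for every convex function $f:\mathbb H\to\mathbb R$.*

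A dominated vector is centered and square integrable, and a mixture of dominated distributions is dominated.

## 3. The main results

Replacing $s$ by $s/\varepsilon$ and $r$ by $r/\varepsilon^2$, we may take $\varepsilon=1$ in all proofs.

### 3.1. The necessary condition

This direction holds for the estimation of any Hilbert-valued function of $s$.

**Theorem 2.** *Let $F$ map $T\subset\mathbb H$ into a separable Hilbert space. Assume that some measurable $h$ satisfies $\mathbb E_{s,\varepsilon}\|h(Y)-F(s)\|^2\le r(s)<+\infty$ for all $s\in T$. Then there is a positive semidefinite kernel $P$ on $T$ such that*
$$P(s,t)\le\left[r(s)+r(t)-\|F(s)-F(t)\|^2\right]k_\varepsilon(s,t)\quad\text{for all }s,t\in T.$$

*Proof.* For $s\in T$, define the random vector
$$A_s=\left[h(\xi-s)-F(s)\right]\exp\left(\xi(s)-\|s\|^2\right).$$
The product of the exponential factors in $A_s$ and $A_t$ equals
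$$k_1(s,t)\exp\left(\xi(s+t)-\|s+t\|^2/2\right).$$
By the Cameron–Martin formula, this last exponential has the effect of shifting $\xi$ by $s+t$. With $t=s$ we obtain
$$\mathbb E\|A_s\|^2=\mathbb E\|h(\xi+s)-F(s)\|^2<+\infty .$$
Thus $P(s,t)=2\,\mathbb E\langle A_s,A_t\rangle$ is well defined and positive semidefinite. The same shift gives
$$P(s,t)=2k_1(s,t)\,\mathbb E\langle a-F(s),\,b-F(t)\rangle,\qquad a=h(\xi+t),\quad b=h(\xi+s).$$
Now
$$2\langle a-F(s),b-F(t)\rangle=\|b-F(s)\|^2+\|a-F(t)\|^2-\|F(s)-F(t)\|^2-\|a-b\|^2 .$$
The first two terms have expectations at most $r(s)$ and $r(t)$, and the last term is nonpositive. ∎

Taking $F(s)=s$ gives the first implication of Theorem 1. The second is immediate, since $\mu\ge0$.

### 3.2. The performance of the estimator for one prior

**Proposition 2.** *Let $\mathbb H$ be finite-dimensional, let $X$ have the finitely supported distribution $\pi$, and set $q=q(\pi,1)$. Let $\delta$ be given by (2.4), and let $Y=X+\sigma\zeta$ with $\sigma=\rho/(\lambda+2)$.*

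*i) If $\lambda=2$ and $\rho=1/2$, so that $\sigma=1/8$, and if $\zeta$ is standard Gaussian and independent of $X$, then*
$$\mathbb E\|\delta(Y)-X\|^2\le q .$$

*ii) If $\lambda>0$ and $\rho=1$, and if the conditional distribution of $\zeta$ given $X$ is dominated, then*
$$\mathbb E\|\delta(Y)-X\|^2\le(1+2/\lambda)^2q .$$

*Proof.* Complete $X$ into the pair $(X,X')$, taking $X'$ and $\zeta$ conditionally independent given $X$. In case i) set $\xi=\zeta$. In case ii) let $\xi$ be standard Gaussian and independent of $(X,X',\zeta)$. Let $\xi'$ be a further standard Gaussian vector, independent of all the others, and set
$$\eta=\rho\xi+\sqrt{1-\rho^2}\,\xi' .$$
In both cases Lemma 1 applies to this $\eta$. We write
$$V=\delta(Y)-X,\qquad v^2=\mathbb E\|V\|^2,\qquad U=M-X,\qquad \bar U=\mathbb E[U\mid X].$$
All these vectors are bounded. By (2.3), $\mathbb E\|U\|^2=q$ and $\bar U=\mathbb E[X'-X\mid X]$.

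Consider the three points
$$y=2X+\rho\zeta-\lambda V,\qquad y_0=X+X'+\rho\zeta,\qquad y_1=X+X'+\rho\xi .$$
Equation (2.4) says that $\nabla\Lambda_\rho(y)=X+V$. Moreover,
$$\nabla\Lambda_\rho(y_1)=\mathbb E[M\mid X,X',\zeta,\xi].$$
We also have $\mathbb E\Lambda_\rho(y_0)\le\mathbb E\Lambda_\rho(y_1)$. This is an equality in case i), and it follows from domination, conditionally on $(X,X')$, in case ii). Using the convexity of $\Lambda_\rho$ at $y$ and then at $y_1$, we obtain
$$\mathbb E\langle X+V,\,y_0-y\rangle\le\mathbb E[\Lambda_\rho(y_0)-\Lambda_\rho(y)]\le\mathbb E[\Lambda_\rho(y_1)-\Lambda_\rho(y)]\le\mathbb E\langle M,\,y_1-y\rangle. \tag{3.1}$$

Let us evaluate both ends. We have $y_0-y=X'-X+\lambda V$ and $\mathbb E\langle X,X'-X\rangle=-q$. Since $V$ and $X'$ are conditionally independent given $X$, the left-hand side of (3.1) equals
$$-q+\mathbb E\langle V,\bar U\rangle+\lambda\mathbb E\langle X,V\rangle+\lambda v^2 .$$
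Next, $y_1-y=X'-X+\rho(\xi-\zeta)+\lambda V$. By (2.3), the right-hand side equals
$$\rho\,\mathbb E\langle M,\xi-\zeta\rangle+\lambda\mathbb E\langle X+U,V\rangle .$$
Therefore
$$\lambda v^2\le q+\rho\,\mathbb E\langle M,\xi-\zeta\rangle+\mathbb E\langle V,\lambda U-\bar U\rangle. \tag{3.2}$$

*Case i).* The middle term vanishes, and $V$ is a function of $(X,\xi)$. Set
$$G=\mathbb E[U-\bar U\mid X,\xi].$$
Then (3.2) becomes
$$2v^2\le q+\mathbb E\langle V,\bar U+2G\rangle .$$
Since $(\xi,\xi')$ is independent of $(X,X')$, we can write
$$\mathbb E[U-\bar U\mid X,\xi,\xi']=g(X,\eta),\quad\text{with }\mathbb Eg(s,\eta)=0\text{ for each }s.$$
Conditioning on $\xi$ multiplies the Hermite component of degree $j$ of $g(s,\cdot)$ by $\rho^j$, and the component of degree zero vanishes. This is the inequality of Gebelein (1941), and it gives
$$\mathbb E\|G\|^2\le\tfrac14\,\mathbb E\|g(X,\eta)\|^2\le\tfrac14\,\mathbb E\|U-\bar U\|^2 .$$
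As $\mathbb E[G\mid X]=0$,
$$\mathbb E\|\bar U+2G\|^2=\mathbb E\|\bar U\|^2+4\,\mathbb E\|G\|^2\le\mathbb E\|\bar U\|^2+\mathbb E\|U-\bar U\|^2=q .$$
The Cauchy–Schwarz inequality yields $2v^2\le q+v\sqrt q$, that is, $(2v+\sqrt q)(v-\sqrt q)\le0$. Hence $v^2\le q$.

*Case ii).* Here $\eta=\xi$, so that $\mathbb E\langle M,\xi\rangle=q$. Given $X$, the couple $(\zeta,V)$ is independent of $M$, and $\zeta$ is centered. Hence $\mathbb E\langle M,\zeta\rangle=0$ and $\mathbb E\langle V,U\rangle=\mathbb E\langle V,\bar U\rangle$. Since $\mathbb E\|\bar U\|^2\le q$, (3.2) gives
$$\lambda v^2\le2q+|\lambda-1|\,v\sqrt q .$$
Set $L=1+2/\lambda$. If $v>L\sqrt q$, it would follow that
$$\lambda+2=\lambda L<2/L+|\lambda-1| .$$
The right-hand side is at most $\lambda+1$ when $\lambda\ge1$, and at most $5/3$ when $\lambda<1$. This is a contradiction, so $v\le L\sqrt q$. ∎

### 3.3. The sufficient condition

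**Theorem 3.** *Let $T\subset\mathbb H$ be nonempty and let $r:T\to[0,+\infty)$ satisfy $(C_\varepsilon)$.*

*i) Set $\sigma=\varepsilon/8$ and $L=2$. There is an estimator $\tilde s$ such that*
$$\mathbb E_{s,\sigma}\|\tilde s-s\|^2\le\inf_{t\in T}\left(\|s-t\|+\sqrt{r(t)}\right)^2\quad\text{for all }s\in\mathbb H. \tag{3.3}$$

*ii) Let $0<\sigma<\varepsilon/2$ and set $L=\varepsilon/(\varepsilon-2\sigma)$. There is an estimator $\tilde s$ such that*
$$\mathbb E_{s,\sigma}\|\tilde s-s\|^2\le L^2\inf_{t\in T}\left(\|s-t\|+\sqrt{r(t)}\right)^2\quad\text{for all }s\in\mathbb H. \tag{3.4}$$

*If $\mathbb H$ is finite-dimensional, then in each case $\tilde s$ can be chosen to be an $L$-Lipschitz function of $Y$ and the minimizer of a strongly convex criterion $t\mapsto\|Y-t\|^2+\operatorname{pen}(t)$. The estimator in ii) can then be chosen so that (3.4) holds for $Y=s+\sigma\zeta$, simultaneously for all dominated $\zeta$.*

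Taking $t=s$ in (3.3) completes the proof of Theorem 1.

*Proof.* We first assume that $\mathbb H$ is finite-dimensional. In case i), put $c=1$ and let $\mathcal N$ contain only the standard Gaussian distribution. In case ii), put $c=L$ and let $\mathcal N$ be the set of dominated distributions; we shall use Proposition 2 with $\lambda=\sigma^{-1}-2$, for which $1+2/\lambda=L$. For $t\in T$, $\nu\in\mathcal N$ and $\delta\in\mathcal G_L$, set
$$f_{t,\nu}(\delta)=\int\|\delta(t+\sigma z)-t\|^2\,d\nu(z)-c^2r(t).$$
These are finite convex functions on the convex set $\mathcal G_L$.

Take finitely many couples $(t_i,\nu_i)$ and a probability vector $(p_i)$. Draw $i$ with probability $p_i$, set $X=t_i$, and draw $\zeta$ from $\nu_i$. The conditional distribution of $\zeta$ given $X$ belongs to $\mathcal N$. By Proposition 2 and (2.2), some $\delta\in\mathcal G_L$ satisfies $\sum_ip_if_{t_i,\nu_i}(\delta)\le0$. Lemma 3 of the Appendix then shows that the sets
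$$\{\delta\in\mathcal G_L\mid f_{t,\nu}(\delta)\le\alpha\},\qquad t\in T,\quad\nu\in\mathcal N,\quad\alpha>0,$$
have the finite intersection property.

Each of these sets is compact for locally uniform convergence. Indeed, $\mathcal G_L$ is closed and equicontinuous, $f_{t,\nu}$ is lower semicontinuous by Fatou's lemma, and a bound on $f_{t,\nu}(\delta)$ gives a bound on $\|\delta(t)\|$, so that Ascoli's theorem applies. There is consequently one $\delta\in\mathcal G_L$ with $f_{t,\nu}(\delta)\le0$ for all $t$ and $\nu$.

Set $\tilde s=\delta(Y)$. By Lemma 2, this estimator has the announced penalized form, and $z\mapsto\delta(z)-z$ is Lipschitz with constant $\max(1,L-1)\le c$. Hence
$$\|\delta(s+\sigma\zeta)-s\|\le c\|s-t\|+\|\delta(t+\sigma\zeta)-t\|$$
for all $s\in\mathbb H$ and $t\in T$. Minkowski's inequality gives (3.3) or (3.4).

Now let $\mathbb H$ be infinite-dimensional, and denote by $\bar r(s)$ the right-hand side of the inequality to be proved. In the Hilbert space $\mathbb L_2(\mathbb P_{0,\sigma};\mathbb H)$, consider the sets
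$$\mathcal E(s,\alpha)=\left\{\hat s\ \middle|\ \mathbb E_{s,\sigma}\|\hat s-s\|^2\le\bar r(s)+\alpha\right\},\qquad s\in\mathbb H,\quad\alpha>0 .$$
The distributions $\mathbb P_{s,\sigma}$ are mutually equivalent, so these sets are well defined, and they are closed by Fatou's lemma. Being convex, they are weakly closed. The set $\mathcal E(0,1)$ is bounded, hence weakly compact. It is therefore enough to check the finite intersection property.

Given $s_1=0,s_2,\dots,s_k$ and $\alpha>0$, choose $t_i\in T$ achieving $\bar r(s_i)$ to within $\alpha$. Let $S$ be the linear span of the $s_i$ and the $t_i$. The restriction of $r$ to $T\cap S$ satisfies $(C_1)$. Apply the finite-dimensional result to the variables $Y(u)$, where $u$ runs over an orthonormal basis of $S$. The resulting estimator belongs to every $\mathcal E(s_i,\alpha)$. ∎

### 3.4. First comments

- *Certificates.* Every attainable bound is certified by a single positive semidefinite kernel. A single function $\mu$ violating $(C_\varepsilon)$ proves that a bound is not attainable. For finite $T$, condition $(P_\varepsilon)$ is a semidefinite feasibility problem of size $|T|$, whatever the dimension.
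- *Other errors.* Every centered Gaussian vector with covariance at most the identity is dominated. More generally, van Handel (2025) shows that there is a universal $c>0$ such that $c\zeta$ is dominated whenever $\mathbb E\exp\langle\zeta,t\rangle\le\exp(\|t\|^2/2)$ for all $t$. In finite dimension, (3.4) therefore covers dependent sub-Gaussian errors of unknown distribution, after a constant rescaling.
- *What is not proved.* The final penalty is obtained by compactness, and we give no efficient algorithm. The converse concerns the estimation of $s$ in the norm of $\mathbb H$; we do not know whether Theorem 2 has a converse for general $F$.

## 4. Back to model selection

### 4.1. Arbitrary collections of linear models

For bounds of the type (1.2), changing the level amounts to multiplying the variance term by a constant.

**Corollary 1.** *Let $\{S_m\}$ be any nonempty family of linear subspaces of $\mathbb H$, let $\Delta_m\ge0$, and define on $T=\mathbb H$*
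$$r_\varepsilon(s)=\inf_m\left\{d^2(s,S_m)+\varepsilon^2\Delta_m\right\}.$$
*If $r_\varepsilon$ is attainable at level $\varepsilon$ for some $\varepsilon$, then $r_1$ satisfies $(C_1)$. Conversely, if $r_1$ satisfies $(C_1)$, then for every $\varepsilon$ some estimator satisfies*
$$\mathbb E_{s,\varepsilon}\|\tilde s-s\|^2\le\inf_m\left\{d^2(s,S_m)+64\,\varepsilon^2\Delta_m\right\}\quad\text{for all }s\in\mathbb H.$$

*Proof.* We have $r_\varepsilon(s)=\varepsilon^2r_1(s/\varepsilon)$, so condition $(C_\varepsilon)$ for $r_\varepsilon$ does not depend on $\varepsilon$. Apply Theorem 1 at the levels $\varepsilon$ and $8\varepsilon$. ∎

### 4.2. The role of Kraft's inequality

Inequality (1.1) is a way of checking $(C_\varepsilon)$ without looking at the positions of the models.

**Proposition 3.** *Let $\{S_m\}$ be a countable family of linear subspaces of finite dimensions $D_m$, and assume (1.1). On $T=\bigcup_mS_m$, the function*
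$$r(s)=\varepsilon^2\min\{D_m+2x_m+1\mid s\in S_m\}$$
*satisfies $(C_\varepsilon)$.*

*Proof.* Set $\Delta_m=D_m+2x_m$. Assign each point of $T$ to an index achieving the minimum, and split $\mu=\sum_m\mu_m$ accordingly. Let
$$N_m^2=\sum_{s,t}\mu_m(s)\mu_m(t)k_1(s,t).$$
If $s$ and $t$ are assigned to $m$ and $m'$, the inequality $ue^{-u/4}\le2$, applied to $u=\|s-t\|^2-\Delta_m-\Delta_{m'}$, gives
$$K_{r,1}(s,t)\ge2k_1(s,t)-2e^{-(\Delta_m+\Delta_{m'})/4}\,k_{\sqrt2}(s,t).$$
On $S_m$, the kernels $k_{\sqrt2}$ and $k_1$ are the characteristic functions of $\mathcal N(0,I/2)$ and $\mathcal N(0,I)$, evaluated at $s-t$. The first density is at most $2^{D_m/2}$ times the second. The Cauchy–Schwarz inequality for $k_{\sqrt2}$ therefore yields
$$\sum_{s,t}\mu_m(s)\mu_{m'}(t)k_{\sqrt2}(s,t)\le2^{(D_m+D_{m'})/4}N_mN_{m'} .$$
Since $2^{D_m/4}e^{-\Delta_m/4}\le e^{-x_m/2}$, we conclude from (1.1) that
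$$\sum_{s,t}\mu(s)\mu(t)K_{r,1}(s,t)\ge2\sum_mN_m^2-2\Big(\sum_me^{-x_m/2}N_m\Big)^2\ge0 .\qquad∎$$

Together with (3.3), this shows that
$$\inf_m\left(d(s,S_m)+8\varepsilon\sqrt{D_m+2x_m+1}\right)^2$$
is attainable at level $\varepsilon$, which recovers the bound (1.2).

In the other direction, the criterion forces an inequality of Kraft type when the models are orthogonal.

**Proposition 4.** *In the setting of Corollary 1, let $S_0=\{0\}$. Assume that the other models are nonzero and mutually orthogonal, with $\Delta_m>0$. If $r_1$ satisfies $(C_1)$, then*
$$\sum_{m\ne0}\Delta_m^{-1}e^{-\Delta_m}\le\Delta_0\,e^{\Delta_0+2}.$$

*Proof.* Choose $s_m\in S_m$ with $\|s_m\|^2=\Delta_0+\Delta_m+2$, and set $w_m=k_1(0,s_m)$. The kernel $K=K_{r_1,1}$ satisfies
$$K(0,0)\le2\Delta_0,\qquad K(s_m,s_m)\le2\Delta_m,\qquad K(0,s_m)\le-2w_m,$$
and $K(s_m,s_{m'})\le0$ for $m\ne m'$. Take $\mu(0)=1$ and $\mu(s_m)=w_m/\Delta_m$ for finitely many $m$. Then $(C_1)$ gives $\sum w_m^2/\Delta_m\le\Delta_0$. ∎

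## 5. Bayes and minimax risks

### 5.1. General bounds

Let $R_B(\pi,\varepsilon)$ denote the Bayes risk of the prior $\pi$ at level $\varepsilon$. Set
$$Q(T,\varepsilon)=\sup_\mu\frac{\sum_{s,t}\mu(s)\mu(t)\|s-t\|^2k_\varepsilon(s,t)}{2\sum_{s,t}\mu(s)\mu(t)k_\varepsilon(s,t)},$$
where the supremum runs over the nonzero, finitely supported functions $\mu\ge0$ on $T$.

**Corollary 2.** *For every finitely supported prior $\pi$ and every nonempty $T\subset\mathbb H$,*
$$q(\pi,\varepsilon)\le R_B(\pi,\varepsilon)\le q(\pi,8\varepsilon), \tag{5.1}$$
$$Q(T,\varepsilon)\le R_M(T,\varepsilon)\le Q(T,8\varepsilon). \tag{5.2}$$
*If $T$ is star-shaped, then also $R_M(T,\varepsilon)\le64\,Q(T,\varepsilon)$.*

*Proof.* The risk function of the posterior mean satisfies $(C_\varepsilon)$ on the support of $\pi$, so (2.2) gives the lower bound in (5.1). The upper bound is Proposition 2 i), rescaled and applied in the span of this support.

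A constant function $r$ satisfies $(C_\varepsilon)$ if and only if $r\ge Q(T,\varepsilon)$, so (5.2) follows from Theorem 1. If $T$ is star-shaped, translate it so that $T/8\subset T$. Then $Q(T,8\varepsilon)=64\,Q(T/8,\varepsilon)\le64\,Q(T,\varepsilon)$. ∎

### 5.2. Homogeneous sets

For a set which looks the same from each of its points, no optimization is needed. Examples are the orbits of finite orthogonal groups, the binary linear codes, and the set of all copies of a given graph inside a complete graph.

**Corollary 3.** *Let $T$ be a finite set on which its group of isometries acts transitively, and fix $s\in T$. Then $q_T(\varepsilon)\le R_M(T,\varepsilon)\le q_T(8\varepsilon)$, where*
$$q_T(\varepsilon)=\frac{\sum_{t\in T}\|s-t\|^2k_\varepsilon(s,t)}{2\sum_{t\in T}k_\varepsilon(s,t)} .$$

*Proof.* Let $\pi$ be uniform on $T$. A constant $\mu$ solves (2.1), so that $q(\pi,\varepsilon)=q_T(\varepsilon)$. The isometries of $T$ extend to its affine hull and commute with the posterior mean. This estimator therefore has constant risk on $T$, and $R_M(T,\varepsilon)=R_B(\pi,\varepsilon)$. Now apply (5.1). ∎

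As an illustration, consider complete variable selection with an orthonormal design. Let $N>3D$ with $D\ge1$, and let $T\subset\mathbb R^N$ consist of the vectors with $D$ coordinates equal to $b\varepsilon$ and the others equal to zero. Then $q_T(\varepsilon)=b^2\varepsilon^2\,\mathbb EJ$, where
$$\mathbb P[J=j]\propto\binom Dj\binom{N-D}je^{-jb^2},\qquad0\le j\le D .$$
Comparing consecutive probabilities gives
$$\mathbb EJ^2=e^{-b^2}\,\mathbb E[(D-J)(N-D-J)].$$
For $b^2=\log(N/D-2)$ it follows that $D\,\mathbb EJ\ge\mathbb EJ^2\ge D(D-\mathbb EJ)$, whence $\mathbb EJ\ge D/2$. Thus
$$R_M(T,\varepsilon)\ge\tfrac12\,\varepsilon^2D\log(N/D-2).$$
This is the known logarithmic price of variable selection (Birgé and Massart, 2001, Theorem 4), obtained here without a packing argument.

## 6. Lower bounds for the change of level

Two points are enough to show that the threshold $\varepsilon/2$ and the Lipschitz constant in Theorem 3 ii) are optimal, and that the level in Theorem 2 cannot be increased.

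**Proposition 5.** *Let $\mathbb H=\mathbb R$ and $T=\{0,a\}$ with $a>0$. The constant function*
$$r_a=\frac{a^2}{2\left(1+e^{a^2/2}\right)}$$
*satisfies $(P_1)$, and the following statements hold.*

*i) If $\sigma>1/2$, then $R_M(T,\sigma)/r_a\to+\infty$ as $a\to+\infty$.*

*ii) Let $\sigma<1/2$ and fix $C$ and $L'$. Suppose that, for arbitrarily large $a$, some $L'$-Lipschitz estimator has risk at most $Cr_a$ on $T$ at level $\sigma$. Then $L'\ge1/(1-2\sigma)$.*

*iii) If $\varepsilon'>1$ and $a$ is small enough, the constant $a^2/(4+a^2)$ is attainable at level $1$ but violates $(C_{\varepsilon'})$.*

*Proof.* The matrix $K_{r_a,1}$ has diagonal entries $2r_a$ and off-diagonal entries $-2r_a$, so it is positive semidefinite. Note that $r_a\le a^2e^{-a^2/2}$.

i) On $[a/2,a/2+1]$, the densities of $Y$ under $0$ and under $a$ are both at least
$$p=(2\pi\sigma^2)^{-1/2}\exp\left[-\frac{(a/2+1)^2}{2\sigma^2}\right].$$
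Since $\hat s^2+(\hat s-a)^2\ge a^2/2$, the two risks add up to at least $pa^2/2$. The conclusion follows from $1/(8\sigma^2)<1/2$.

ii) Fix $0<u<\sigma$. Under $0$, the interval $[ua,ua+1]$ has probability $\exp[-u^2a^2/(2\sigma^2)+O(a)]$, which exceeds $Cr_a$ for large $a$. This interval therefore contains a point at which $|\hat s|\le1$. Likewise, $[a-ua-1,a-ua]$ contains a point at which $|\hat s-a|\le1$. Hence $a-2\le L'(1-2u)a$ for arbitrarily large $a$. Let $a\to+\infty$, then $u\to\sigma$.

iii) The estimator $a/2+a^2(Y-a/2)/(4+a^2)$ has risk $a^2/(4+a^2)$ at both points. For the uniform prior,
$$q(\pi,\varepsilon')=\frac{a^2}{2+2\exp[a^2/(2\varepsilon'^2)]}.$$
This exceeds the risk as soon as $\exp[a^2/(2\varepsilon'^2)]<1+a^2/2$, which holds for small $a$. We conclude by (2.2). ∎

The best factor that could replace $8$ in Theorem 1 therefore lies between $2$ and $8$. We do not know its value, nor whether a bound of the form (3.4) holds with some finite constant at the limiting level $\sigma=\varepsilon/2$.

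## 7. Appendix

### 7.1. Lipschitz gradients and penalization

**Lemma 2.** *Let $\mathbb H$ be finite-dimensional. A map $\delta$ belongs to $\mathcal G_L$ if and only if*
$$\delta(z)=\operatorname*{argmax}_t\,\{\langle z,t\rangle-\psi(t)\}$$
*for some proper lower semicontinuous $\psi:\mathbb H\to(-\infty,+\infty]$ such that $\psi-\|\cdot\|^2/(2L)$ is convex. In that case:*

- *$\delta(z)$ minimizes the strongly convex function $t\mapsto\|z-t\|^2+\operatorname{pen}(t)$, where $\operatorname{pen}=2\psi-\|\cdot\|^2$;*
- *$z\mapsto\delta(z)-z$ is Lipschitz with constant $\max(1,L-1)$.*

*Proof.* For a convex function $\Phi:\mathbb H\to\mathbb R$, the following three properties are equivalent (Bauschke and Combettes, 2011, Theorem 18.15):

- $\Phi$ has an $L$-Lipschitz gradient;
- $\Phi^*-\|\cdot\|^2/(2L)$ is convex;
- $\Phi$ is differentiable and $L\langle\nabla\Phi(z)-\nabla\Phi(z'),z-z'\rangle\ge\|\nabla\Phi(z)-\nabla\Phi(z')\|^2$ for all $z,z'$.

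Taking $\psi=\Phi^*$ gives the stated equivalence and the penalized form. With $u=\delta(z)-\delta(z')$ and $w=z-z'$, the third property reads $\|u-Lw/2\|\le L\|w\|/2$. Hence
$$\|u-w\|\le(L/2+|L/2-1|)\,\|w\|=\max(1,L-1)\,\|w\| .\qquad∎$$

### 7.2. A finite minimax lemma

**Lemma 3.** *Let $f_1,\dots,f_k$ be real convex functions on a convex set $\mathcal G$. Assume that for every probability vector $p$ there is $\delta\in\mathcal G$ with $\sum_ip_if_i(\delta)\le0$. Then for every $\alpha>0$ there is $\delta\in\mathcal G$ with $\max_if_i(\delta)<\alpha$.*

*Proof.* Otherwise the convex set
$$\{x\in\mathbb R^k\mid\text{for some }\delta\in\mathcal G,\ x_i\ge f_i(\delta)\text{ for all }i\}$$
does not meet $(-\infty,\alpha)^k$. A separating linear form has nonnegative coefficients. After normalization it gives a probability vector $p$ with $\sum_ip_if_i(\delta)\ge\alpha$ for all $\delta$, which contradicts the assumption. ∎
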